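# Sharp Worst-Case Delay Factors for Distributed Gaussian Learning with Short Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much time a network loses when its agents exchange short messages in place of raw data. The agents lie on a known, fixed, undirected graph and learn a bounded scalar from independent, identically distributed Gaussian observations. The worst-case slowdown is a factor of three for individual nodes and a factor of two for the aggregate excess risk. Below these factors, there are networks and noise levels for which almost nothing is learned. This holds for all strategies, however nonlinear, whose messages have a prescribed number of bits independent of the network size $N$. It also holds, on networks of maximum degree three, for linear strategies that send $N^\gamma$ real numbers per message, for a small $\gamma>0$. Clustering attains the factor three and every factor above two, with a constant and a logarithmic loss in excess risk, respectively.

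## 1 Introduction

Agents that learn over a large network can rarely afford to forward their data, so they forward summaries such as parameter estimates. When the network has cycles, summaries that arrive along different routes contain common samples, and these may be impossible to separate. A basic design question is how much performance this must cost.

In [1], Towfic, Chen and Sayed study diffusion learners that share only estimates of a common minimizer, and bound their aggregate excess risk on any connected network. In [2], they extend the analysis to drifting minimizers. In [3], exchanging estimates is shown to match the exchange of raw data on trees, but not on every graph with cycles. Losses caused by shared samples are studied for Bayesian agents in [4, 5]. These losses concern particular message rules, and a better encoding might avoid them.

Other works give limits that apply to broad classes of algorithms. In [6, 7], the limits come from propagation delay, with unrestricted communication, and [6] raises the question of approaching them with less communication. In [8], the limits come from bit constraints on machines that hold disjoint datasets.

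In this work, we determine the worst-case cost of the two constraints together, in a scalar Gaussian version of the ensemble problem of [1]. Suppose that flooding the raw data gives a small excess risk after $T$ iterations. Standard clustering ideas [9, 10] then give a small risk after $3T$ iterations at an individual node, and after about $2T$ iterations on average over the nodes. Our main result is that neither factor can be improved, even though the data are independent and identically distributed. It covers arbitrary strategies with bounded message length, and linear strategies with polynomial bandwidth. It does not cover nonlinear messages whose length grows with the network, such as $\log N$ bits.

The construction starts from several relays that share a common source, as in an example of [5], and hides from each relay which of its data are shared. We repeat this obstruction at many depths of one network. The analysis uses ideas from round elimination [11], entropy regularization [12], conditional copies [13] and the counting of sign patterns [14, 15].

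We formulate the problem in the next section and then describe the clustering algorithm. Section 4 gives the two theorems, Sections 5 and 6 prove the main lemmas, and Section 7 treats changing environments. We write $[p]=\{1,\dots,p\}$ and $\mathrm{TV}$ for total variation distance. Entropies are in nats.

## 2 Problem Formulation

Consider $N$ learners on a connected undirected graph that is known to all of them. Each learner mixes two binary experts with weights $(1\pm w)/2$. On a sample where the experts disagree, the mixture predicts $hw$, where $h\in\{\pm1\}$ is the output of the first expert. At time $i\ge1$, node $k$ observes such a regressor $h_{k,i}$ and the response

$$y_k(i)=h_{k,i}w^o+v_k(i),\qquad |w^o|\le1. \tag{1}$$

The noises are independent $\mathcal N(0,\sigma^2)$ variables, independent of the regressors. We call $z_k(i)=h_{k,i}y_k(i)$ a *sample*. The samples are independent $\mathcal N(w^o,\sigma^2)$ variables. The regressors are independent of the samples, and we count them among the random seeds of a strategy.

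In each iteration, a node takes its sample, sends one message to each neighbor, receives their messages, and outputs an estimate $w_{k,i}$. Memory, computation and shared randomness are unrestricted. The *state* of a node is everything it has observed or received. Under the quadratic loss, the individual and aggregate excess risks are

$$ER_k(i)=\mathbb E(w_{k,i}-w^o)^2,\qquad ER(i)=\frac1N\sum_{k=1}^N ER_k(i). \tag{2}$$

The estimate $w_{k,i}=0$, which uses no data, has excess risk at most one.

The number of samples that can reach node $k$ by time $T$ is

$$V_k(T)=\sum_{t=1}^T\big|\{\ell:\operatorname{dist}(k,\ell)\le t\}\big|. \tag{3}$$

We call node $k$ *$(T,\epsilon)$-ready* if $V_k(T)\ge\sigma^2/\epsilon$, where $0<\epsilon<1$. When all raw data are flooded, a ready node attains $ER_k(T)\le\epsilon$ by averaging. We ask how long it must wait when messages are short.

## 3 Clustered Aggregation

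If $\sigma^2<\epsilon$, one local sample suffices. We therefore take $\sigma^2\ge\epsilon$ and set

$$m=\lceil\sigma^2/\epsilon\rceil,\qquad \alpha=\frac{\epsilon e^{-1/\epsilon}}{16(T+1)}.$$

**Algorithm 1 (Clustered Aggregation)**

Choose disjoint rooted trees of depth at most $T$, and designate at most $m$ samples in each. Let $n_k$ be the number of designated samples in the subtree of $k$, and let $s_k$ be the sum of those held by $k$ itself. Working from the leaves to the root $c$, compute

$$\psi_k=\mathcal Q_k\Big(s_k+\sum_{\ell\text{ child of }k}\psi_\ell\Big)\qquad\text{[Aggregation]} \tag{4}$$

$$\hat w_c=\operatorname{clip}_{[-1,1]}(\psi_c/n_c)\qquad\text{[Estimation]} \tag{5}$$

The map $\mathcal Q_k$ clips at $\pm\sigma\sqrt{n_k}/\alpha$ and rounds to the nearest multiple of $\alpha\sigma\sqrt{n_k}$, with ties toward zero. If $n_c<\sigma^2$, use $\hat w_c=0$. The values $\psi_c$ are then forwarded along a shortest-path forest, and each node that is reached adopts the estimate of its nearest root. The remaining nodes output zero.

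Messages in Alg. 1 have $O(\log T+1/\epsilon)$ bits, whatever the values of $N$ and $\sigma$. If $\mathcal Q_k$ is omitted, each message is one real number that depends linearly on the samples.

## 4 Excess Risk Analysis

We consider two alternative restrictions on a strategy. Under either one, the outputs are arbitrary functions of the states.

**Assumption 1 (Finite messages).** *Every message has at most $B$ bits.* □

**Assumption 2 (Linear messages).** *Every message consists of at most $b$ real numbers. Each is a linear function of the sender's samples and received messages. The coefficients may depend on the graph, the link, the time and the seeds.* □

Diffusion and consensus LMS for (1), with any data-independent weights and step-sizes, satisfy Assumption 2 with $b=1$.

**Theorem 1 (Achievable delay).** *On every network, with or without quantization, the trees in Alg. 1 can be chosen to give either of the following guarantees for all $|w^o|\le1$.*

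*(a) Every $(T,\epsilon)$-ready node has $ER_k(3T)\le2\epsilon$.*

*(b) If all but a fraction $\epsilon$ of the nodes are $(T,\epsilon)$-ready, then for any prescribed integer $s\ge1$,*

$$ER(2T+s)\le4\epsilon+\frac{3T}{2s}\,\epsilon\ln\frac1\epsilon. \tag{6}$$

*Proof.* First take $w^o=0$. The errors of the $\psi_\ell$, relative to the exact subtree sums, are centered by symmetry and independent across siblings. Clipping is 1-Lipschitz and moves the exact Gaussian sum by at most $\alpha\sigma\sqrt{n_k}/2$ in $L^2$. Rounding adds at most the same amount. By induction on height, the error at the root is at most $\alpha(T+1)\sigma\sqrt{n_c}$ in $L^2$.

Suppose $n_c\ge\sigma^2$. The difference between (5) and the clipped exact mean is at most $2$ in magnitude, and its second moment under $w^o=0$ is at most $\alpha^2(T+1)^2$. For $|w^o|\le1$, the likelihood ratio of the designated samples has second moment at most $e^{2/\epsilon}$. By Cauchy–Schwarz, the mean-square difference is then at most $2e^{1/\epsilon}\alpha(T+1)=\epsilon/8$. Hence

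$$\mathbb E(\hat w_c-w^o)^2\le\frac{3\sigma^2}{2n_c}+\frac\epsilon2, \tag{7}$$

and this also holds when $n_c<\sigma^2$.

For (a), take as roots a maximal family of ready nodes with disjoint balls of radius $T$, and use breadth-first trees. A node at depth $d$ transmits at time $T-d+1$, so each root can collect $m$ samples by time $T$. Every ready node is within distance $2T$ of a root.

For (b), make each node a root independently with probability $\min\{1,T\epsilon\ln(1/\epsilon)/\sigma^2\}$. A ready node has at least $\sigma^2/(T\epsilon)$ nodes within distance $T$. The expected fraction of nodes with no root within distance $T$ is therefore at most $2\epsilon$. All other nodes join the shortest-path forest of the roots. They sample for $s$ iterations, aggregate for $T$, and distribute the result for $T$.

By (7), a tree with $r$ nodes has total excess risk at most $2\epsilon r+3\sigma^2/(2s)$. Summing gives (6) in expectation over the roots, with a bound that does not depend on $w^o$. Some choice of roots attains it. □

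The main result shows that both factors are optimal.

**Theorem 2 (Unavoidable delay).** *Fix $\delta,\epsilon\in(0,1)$, and let $w^o$ be uniform on $\{\pm1\}$. For each of the following statements, there are a network, a noise level and a time $T$ for which it holds.*

*(a) For every admissible strategy, some $(T,\epsilon)$-ready node has*

$$ER_k(i)\ge1-\delta\quad\text{for all } i\le(3-\delta)T. \tag{8}$$

*(b) All but a fraction $\epsilon$ of the nodes are $(T,\epsilon)$-ready, yet every admissible strategy has*

$$ER(i)\ge1-\delta\quad\text{for all } i\le(2-\delta)T. \tag{9}$$

*Here "admissible" may have either of two meanings.*

*(I) Assumption 1 holds, for any prescribed $B$. Then $T$ depends only on $\delta$, while the network and $\sigma$ depend on $\delta,\epsilon,B$.*

*(II) Assumption 2 holds with $b\le N^\gamma$, for some $\gamma=\gamma(\delta,\epsilon)>0$. Then the networks have maximum degree three and can be taken arbitrarily large.*

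In case (I), $T$ and $\epsilon$ are fixed before $B$, so $B$ may exceed the message length of Alg. 1 by any amount. The networks in that case are very large, and their degrees are unrestricted. In both cases $\sigma^2$ grows with $N$, so that learning requires pooling many samples.

We describe the networks, give three lemmas, and then prove the theorem.

**Cover systems.** Fix an integer $g$. A *cover system* consists of finite sets $X$ and $\Omega$, where each $\omega\in\Omega$ assigns to every $x\in X$ a *role* in $\{0,1,\dots,g\}$. The elements of role $0$ form the *core*. For $a\in[g]$, the *block* $A(\omega,a)$ is a label that determines $a$ and the set of elements of role $0$ or $a$. We write $x\in A$ for membership in this set, and $\mathcal A$ for the collection of blocks.

The $g$ blocks of $\omega$ cover $X$. Many $\omega$ will share each block, so a block does not reveal its core.

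**The networks.** Take $K$ cover systems $(X_j,\Omega_j,\mathcal A_j)$ and an integer $D$. A *route* is a tuple $(\omega_j,a_j,x_j)_{j\in[K]}$ with $x_j\in A_j:=A(\omega_j,a_j)$. It defines one *station* at each level:

$$\begin{aligned}
&\text{level }0\text{ (a sink):}&&\omega=(\omega_1,\dots,\omega_K),\\
&\text{level }j\in[K]:&&\big((A_r,x_r)_{r<j},\ A_j,\ (\omega_r,a_r)_{r>j}\big),\\
&\text{level }K+1\text{ (a source):}&&x=(x_1,\dots,x_K).
\end{aligned}$$

Stations with the same level and label are identified. Two stations that are consecutive on some route are joined by a path of $D$ edges.

A sink or a source is a single vertex. Every other station is an edge, called its *bridge*. The paths toward the sinks meet the lower end of the bridge, and the paths toward the sources meet its upper end. In case (II), we replace each vertex of degree above two by a balanced binary tree, with one leaf per incident edge.

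Let $N_0$ be the number of nodes so far, and let $n=\prod_j|X_j|$. Attach $H$ further nodes to each source, and call their samples the *source samples*. Attach $\kappa nH$ further nodes, divided equally among the sinks, and regard them as part of their sinks. Attached nodes are leaves in case (I). In case (II) they form balanced binary trees hung from vertices of degree at most two.

Every sink has a route to every source. The labels give three invariants.

- **(P1)** $\omega_j$ is constant along a walk that meets no station of level $j$ or higher.
- **(P2)** $A_j$ is constant along a walk that meets no sink or source. The first source reached by extending such a walk, without meeting a sink, has $x_j\in A_j$.
- **(P3)** $x_j$ is constant along a walk that meets no station of level $j$ or lower.

**Board protocols.** A *board protocol* acts on an array $Z\in\mathbb R^d\otimes\mathbb R^{X_1}\otimes\dots\otimes\mathbb R^{X_K}$ and a public variable $\xi$. Its rounds are $j=K,K-1,\dots,1$, in this order. In round $j$, each player $a\in[g]$ writes an entry on a board. The entry is a function of:

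- $\xi$, the earlier rounds and $\omega_{>j}$;
- the block $A=A(\omega_j,a)$;
- the components of $Z$ with $x_j\in A$.

Set $S=(3K+1)D$.

**Lemma 1 (Locality).** *Let $Z$ consist of the source samples up to time $S$, divided by $\sigma$. Let $\xi$ consist of all other samples and all seeds. For every strategy there is a board protocol such that the states of the nodes of sink $\omega$ at time $S$ are determined by $\omega$, $\xi$ and the board. An entry in round $j$ consists of at most*

$$b_j=Sg^K\prod_{r<j}|\mathcal A_r||X_r| \tag{10}$$

*messages of the strategy. If the strategy is linear, so is the protocol, given the seeds.*

*Proof.* Let $t_j=3(K+1-j)D$. Consider the level-$j$ bridges whose labels contain $A(\omega_j,a)$ and $\omega_{>j}$. The entry of player $a$ in round $j$ lists all messages sent down these bridges by time $t_j$. This gives (10). It remains to check the dependencies, which we trace backward along walks. Each edge takes at least one iteration.

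We first claim the following for $0\le e\le K$. If $\omega'_{>e}=\omega_{>e}$, then the states of sink $\omega'$ at time $S-2eD$ are determined by $\xi$ and the rounds $j>e$, through a function that depends only on $\omega'$.

For $e=K$, no source sample has yet arrived. For $e<K$, follow a dependency until it crosses a level-$(e+1)$ bridge or reaches a sink with a different coordinate $e+1$.

In the first case, (P1) and (P2), applied from the last sink visited, show that the bridge is listed in round $e+1$. It is crossed by time $S-2eD-(e+1)D=t_{e+1}$.

In the second case, the new sink agrees with $\omega$ above $e+1$, and at least $2D$ iterations have been used. The claim for $e+1$ applies. Dependencies that meet neither case end in $\xi$. This proves the claim by downward induction.

Now take a message listed in round $j$ for the block $A$. A walk from its bridge that avoids the sinks first meets a source with $x_j\in A$. To reach a source with another $x_j$, it must return to level $j$ and climb again, by (P3). This needs at least $t_j$ edges in total, while at most $t_j-1$ are available.

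If instead the walk meets a sink $\omega'$, let $e\ge j$ be least such that $\omega'_{>e}=\omega_{>e}$. By (P1), the walk has visited level $e$, so its length is at least $(2e-j)D$. Since

$$t_j-(2e-j)D\le S-2eD,$$

the claim determines the state it needs from $\xi$ and the earlier rounds. The resulting rule depends only on $A$ and $\omega_{>j}$. It is a composition of the rules of the strategy, so linearity is preserved. □

The next two lemmas give, for the two classes of strategies, a shift of the data that is close to constant but that the board cannot detect.

For finite messages, let $X_j=[p_j]$, let $\Omega_j$ contain all role assignments, and let a block be the pair consisting of $a$ and its set. Define

$$f_j(x)=\begin{cases}-p_j^{-1/2},&x\text{ in the core of }\omega_j,\\ +p_j^{-1/2},&\text{otherwise.}\end{cases}$$

Under $\mathbb P_\theta$, let $\omega$ be uniform, and let $Z$ equal $\theta\otimes f_1\otimes\dots\otimes f_K$ plus standard Gaussian noise. Let $\xi$ be independent of both, with a law that does not depend on $\theta$. The *record* of a protocol is the triple consisting of $\omega$, $\xi$ and the board.

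**Lemma 2 (Finite messages).** *Fix $g,K,C$ and $\Delta>0$. Let each bit budget $B_j$ be an arbitrary function of $p_1,\dots,p_{j-1}$. There are $p_1,\dots,p_K$ with the following property. For every $d$, every protocol whose round-$j$ entries have $B_j$ bits, and every $\|\theta\|\le C$, the laws of the record under $\mathbb P_\theta$ and $\mathbb P_0$ are within $\Delta$ in total variation.*

**Lemma 3 (Linear messages).** *Fix $K$ and $g$, with $g+1$ a power of two. For all large $D$, there are cover systems of size polynomial in $D$, with $|\Omega_K|\ge g$, that have the following property. For every linear strategy with $b\le D$ and fixed seeds, there are vectors $f_\omega\in\mathbb R^{X_1\times\dots\times X_K}$ such that*

$$\mathbb E_\omega\|\mathbf 1-f_\omega\|^2\le10Kn/g. \tag{11}$$

*For any reals $w_1,\dots,w_S$, adding $w_tf_\omega(x)$ to every time-$t$ source sample at $x$ leaves the board for $\omega$ unchanged.*

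*Proof of Theorem 2.* Set

$$K=\lceil12/\delta\rceil,\qquad T=(K+3)D,\qquad \sigma^2=\epsilon DnH,\qquad C^2=(3K+1)/\epsilon.$$

Then $(3-\delta)T<S$ and $(2-\delta)T<2KD$. Take $\kappa=0$ for (a) and $\kappa=\lceil4/\delta\rceil$ for (b). Next choose $g$ large in terms of $\delta$ and $\epsilon$, with $g+1$ a power of two.

In case (I), take $D=K+2$ and use Lemma 2 with $B_j=(B+1)b_j$ and $\Delta=\delta/8$. In case (II), take $D$ large and use Lemma 3. Finally, take $H=gN_0\lceil1/\epsilon\rceil\prod_j|\Omega_j|$. In case (II), $N$ is polynomial in $D$, so $N^\gamma\le D$ for a suitable $\gamma>0$.

Every node of a sink is within distance $(K+2)D$ of every node attached to a source. In case (II) this holds because the binary trees have depth $O(\log D)$. Thus every node of a sink has $V_k(T)\ge DnH$ and is ready. In (b), the nodes attached to sources are ready for the same reason, and $N_0\le\epsilon N$.

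Let the optimizer take the value $w_t$ at time $t$. The mean of $Z$ is $\theta\otimes\mathbf 1/\sqrt n$, where

$$\|\theta\|^2=\frac1{\epsilon D}\sum_{t=1}^Sw_t^2. \tag{12}$$

Suppose $\|\theta\|\le C$, as holds for $w_t\equiv\pm1$. We compare the states of a sink with their law under $w_t\equiv0$, at time $S$ in (a) and at time $2KD-1$ in (b). Recall that shifting a standard Gaussian vector by $u$ changes its law by at most $\|u\|/2$ in total variation.

First remove the means of the samples in $\xi$. In (b), sinks with a different $\omega_K$ are at distance at least $2KD$, so their samples have no effect. In either case, at most $N_0+\kappa nH/g$ relevant nodes remain. The cost is at most $\frac C2\sqrt{(1+\kappa)/g}$.

Next consider the source samples. In case (I), a union bound over the $K$ cores gives

$$\mathbb E_\omega\big\|\mathbf 1/\sqrt n-f_1\otimes\dots\otimes f_K\big\|^2\le4K/g.$$

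We replace the mean by $\theta\otimes f_1\otimes\dots\otimes f_K$, and then remove it by Lemmas 1 and 2. In case (II), we condition on the seeds, replace $\mathbf 1$ by $f_\omega$, and remove that mean at no cost by Lemmas 1 and 3. Averaged over the sinks, the total distance is at most

$$\frac C2\sqrt{\frac{1+\kappa}g}+2C\sqrt{\frac Kg}+\Delta, \tag{13}$$

where $\Delta=0$ in case (II). This is at most $\delta/4$ when $g$ is large.

Suppose a node's state has densities $p_\pm$ under $w^o=\pm1$. Its Bayes risk is

$$\int\frac{2p_+p_-}{p_++p_-}\ \ge\ \int\min(p_+,p_-)\ =\ 1-\mathrm{TV}(p_+,p_-).$$

By (13), this is at least $1-\delta/2$ on average over the sinks. Earlier states carry no more information, which proves (a). In (b), the nodes attached to sinks form a fraction at least $\kappa/(\kappa+2)\ge1-\delta/2$ of the network, and (9) follows. □

## 5 Finite Messages

*Proof of Lemma 2.* We use induction on $K$. For $K=0$ the record is $\xi$, and there is nothing to prove.

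Write $p=p_1$. We call the slices $Z_x$, $x\in X_1$, the *rows* of $Z$, and write $Z_J$ for the rows in $J$. Define

$$\nu=\frac{L^2C^2}{\sqrt p},\qquad M=e^{L^2C^2/2},\qquad \rho=M\sqrt{g\eta}+g\Big(M\sqrt\eta+\nu+\sqrt{B_1/L}\Big).$$

Choose an integer $L$, then $p\ge L^2C^2$, and then $\eta>0$, so that

$$\nu+2\rho+\eta\le\Delta. \tag{14}$$

An *upper protocol* is a protocol with rounds $K,\dots,2$, in which $X_1$ is absorbed into the factor $\mathbb R^d$. Its record contains $\omega_{>1}$ and does not involve $\omega_1$. The first $K-1$ rounds of the given protocol form an upper protocol, with record $U_0$.

Let $W_{a,A}$ be the entry that player $a$ would write in the last round if its set were $A$. It is a function of $(Z_A,U_0)$.

**Step 1: removing the dependence created by the board.** We construct an upper protocol whose record $U$ determines $U_0$ and satisfies, under $\mathbb P_0$,

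$$I(W_{a,A};Z_{A^c}\mid Z_J,U)\le\eta\qquad\text{for all }a\text{ and all }J\subseteq A\subseteq X_1. \tag{15}$$

Its round-$j$ budget will be bounded in terms of $g,K,p,\eta$ and $B_1,\dots,B_j$ only.

Start with $U=U_0$, and suppose that (15) fails for $(a,A,J)$. Add to the public variable an infinite list of independent standard Gaussian candidates for $Z_{A^c}$. Call a candidate *consistent* if substituting it for $Z_{A^c}$ leaves the current board unchanged. Let $Z^*$ be the first consistent candidate. Given $(Z_A,U)$, it has the same law as $Z_{A^c}$. Writing $\mathsf H$ for entropy, we get

$$\mathsf H(W_{a,A}\mid Z_J,U,Z^*)=\mathsf H(W_{a,A}\mid Z_J,U,Z_{A^c})<\mathsf H(W_{a,A}\mid Z_J,U)-\eta. \tag{16}$$

The players can search for $Z^*$ in one pass through the rounds. Let $B_j'$ be the current budgets. Choose $\lambda\in(0,1)$ with $2K\lambda B_1\le\eta/2$, and put

$$r_1=1,\qquad r_j=\big\lceil r_{j-1}2^{gB'_j}/\lambda^2\big\rceil.$$

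Round $K$ tests the first $r_K$ candidates. Each later round $j$ tests the first $r_j$ survivors of the preceding round. To test a candidate, each player writes the entry it would produce after the substitution, in addition to its real entry. The candidate survives if all $g$ entries match the real ones. This is an upper protocol with budgets $(1+r_j)B_j'$. It identifies $Z^*$ if each round $j$ leaves at least $r_{j-1}$ survivors.

To bound the failure probability, consider the infinite subsequence of candidates that match all rounds before round $j$. Given $(Z_A,U)$, they match round $j$ independently with some probability $\pi_j$. This is the conditional probability of the real entries of round $j$, given $Z_A$, $\omega_{>1}$, the old public variable and the earlier rounds.

These entries have at most $2^{gB_j'}$ possible values, so $\pi_j<\lambda2^{-gB_j'}$ with probability at most $\lambda$. Otherwise, the mean waiting time for $r_{j-1}$ matches is at most $\lambda r_j$. By Markov's inequality and a union bound, the search fails with probability at most $2K\lambda$.

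The new record $U'$ determines $U$, shows whether the search succeeded, and determines $Z^*$ if it did. Hence

$$I(W_{a,A};Z^*\mid Z_J,U')\le2K\lambda B_1\le\eta/2.$$

By (16), replacing $U$ with $U'$ lowers $\sum_{a,A,J}\mathsf H(W_{a,A}\mid Z_J,U)$ by at least $\eta/2$, since no term increases. This sum is at most $g3^pB_1$. After at most $2g3^pB_1/\eta$ repetitions, (15) holds. The bound on the budgets follows because $r_j$ involves no budget of index above $j$.

**Step 2: applying the induction hypothesis.** Choose $p_2,\dots,p_K$ for the budgets from Step 1, the norm bound $LC$ and the accuracy $\eta$. We obtain the following fact.

> **(∗)** Give $Z$ a mean $\theta'\otimes f_2\otimes\dots\otimes f_K$, where $\theta'$ is fixed, has norm at most $LC$, and vanishes on the rows in $J$. Then the law of $(Z_J,U)$ is within $\eta$ of its law under $\mathbb P_0$.

Indeed, $Z_J$ is then independent of $\omega_{>1}$ and of the other rows, so it can be made part of the public variable.

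**Step 3: concentrating the mean on a few rows.** Draw a threshold $l$ and marks $u(x)$, $x\in X_1$, independently and uniformly from $[L]$. Let $\Gamma=(\omega_1,u,l)$, and put

$$R=\{x:u(x)=l\},\qquad E=\{x:u(x)<l\}\cup\{x\text{ in the core}:u(x)>l\}.$$

Define $\mathbb P'$ by multiplying the $\mathbb P_\theta$-means of the rows in $R$ by $L$ and setting all other means to zero. Given $\Gamma$ and $\omega_{>1}$, the total mean has norm at most $LC$. The likelihood ratio of $\mathbb P'$ to $\mathbb P_0$ therefore has $L^2$ norm at most $M$. It is a function of $(\Gamma,\omega_{>1},Z_R)$.

We use a standard estimate for Gaussian mixtures. Let $\zeta$ be centered with $|\zeta|\le c\le1$, and let $\zeta'$ be an independent copy. The mixture of $\mathcal N(\zeta,1)$ has $\chi^2$-divergence

$$\mathbb Ee^{\zeta\zeta'}-1\le c^4$$

from $\mathcal N(0,1)$. Thus, by Pinsker's inequality, perturbing the means of at most $p$ rows along a fixed direction, by independent centered amounts of size at most $LC/\sqrt p$, changes the law by at most $\nu$.

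Each row belongs to $R$ independently with probability $1/L$. The laws of the record under $\mathbb P'$ and $\mathbb P_\theta$ are therefore within $\nu$.

**Step 4: the last entries are nearly independent.** Let $A_a$ be the actual set of player $a$, and write $W_a=W_{a,A_a}$ and $W=(W_1,\dots,W_g)$. For fixed $\Gamma$, define three conditional laws under $\mathbb P_0$:

- $Q$ is the law of $W$ given $(Z_{E\cup R},U)$;
- $Q_a^+$ is the law of $W_a$ given $(Z_{(E\cup R)\cap A_a},U)$;
- $Q_a$ is the law of $W_a$ given $(Z_{E\cap A_a},U)$.

By the form of the likelihood ratio, $Q$ is also the conditional law under $\mathbb P'$.

The rows in $A_a\setminus(E\cup R)$ have role $a$, so no other player of the last round sees them. The chain rule and (15) give

$$\begin{aligned}
\mathbb E_0\,\mathrm{KL}\Big(Q\,\Big\|\prod_aQ_a^+\Big)&=\sum_a\Big[\mathsf H(W_a\mid Z_{(E\cup R)\cap A_a},U)-\mathsf H(W_a\mid W_{<a},Z_{E\cup R},U)\Big]\\
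&\le\sum_aI(W_a;Z_{A_a^c}\mid Z_{(E\cup R)\cap A_a},U)\le g\eta.
\end{aligned}$$

By Pinsker's inequality and Cauchy–Schwarz,

$$\mathbb E'\,\mathrm{TV}\Big(Q,\prod_aQ_a^+\Big)\le M\sqrt{g\eta}. \tag{17}$$

**Step 5: each player nearly ignores $R$.** Fix $a$, and write $A=A_a$ and $F=\mathrm{TV}(Q_a^+,Q_a)$. Then $F\in[0,1]$ is a function of $(A,E\cap A,R\cap A,Z_A,U)$.

Given $A$, its elements belong to the core independently with probability $1/2$. Given $A$ and $l$, the sets $E\cap A$ and $(E\cup R)\cap A$ are therefore Bernoulli subsets of $A$, with densities $(L+l-2)/(2L)$ and $(L+l)/(2L)$.

Let $\phi_A(t)\in[0,B_1]$ be the average of $\mathsf H(W_{a,A}\mid Z_J,U)$ over a Bernoulli subset $J\subseteq A$ of density $t$. Pinsker's inequality and telescoping give

$$\mathbb E_0F^2\le\frac1{2L}\,\mathbb E_A\sum_{l=1}^L\Big[\phi_A\Big(\frac{L+l-2}{2L}\Big)-\phi_A\Big(\frac{L+l}{2L}\Big)\Big]\le\frac{B_1}L. \tag{18}$$

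We pass from $\mathbb P'$ to $\mathbb P_0$ in two moves.

First remove the means outside $A$. Fix $\Gamma$, and let $\tau$ be the resulting change, in total variation, of the conditional law of $U$ given $(Z_A,\omega_{>1})$. Fact (∗) with $J=A$ gives $\mathbb E_0\tau\le\eta$. The means inside $A$ reweight $(Z_A,\omega_{>1})$ by a likelihood ratio of $L^2$ norm at most $M$. This move therefore changes the expectation of $F$ by at most $M\sqrt\eta$.

Next condition only on $A$, $E\cap A$, $R\cap A$ and $\omega_{>1}$. The signs of $f_1$ on $R\cap A$ are still independent and symmetric. By the mixture estimate in Step 3, removing the remaining means costs at most $\nu$. Together with (18), this gives

$$\mathbb E'\,\mathrm{TV}(Q_a^+,Q_a)\le M\sqrt\eta+\nu+\sqrt{B_1/L}. \tag{19}$$

**Step 6: conclusion.** Draw $\widehat W$ from $\prod_aQ_a$. By (17) and (19), the laws of $(\Gamma,U,W)$ and $(\Gamma,U,\widehat W)$ are within $\rho$ under $\mathbb P'$. Taking $\theta=0$ gives the same bound under $\mathbb P_0$.

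The variable $\widehat W$ is generated from $(\Gamma,Z_E,U)$ by a rule that does not depend on $\theta$. Since $E\cap R=\emptyset$, fact (∗) shows that the laws of this triple under $\mathbb P'$ and $\mathbb P_0$ are within $\eta$. Adding the cost of Step 3 and using (14) completes the induction. □

## 6 Linear Messages

*Proof of Lemma 3.* We first construct one cover system for a large dimension bound $q$. Set $p=q^2$ and $\beta=1/(36g^4)$.

**Step 1: a balanced matrix.** We claim that some $c\in\{0,1\}^{p\times p}$ has the following property. For every subspace $\mathcal U\subseteq\mathbb R^{[p]\times\{0,1\}}$ of dimension at most $q$, all but at most $\beta p$ columns $l$ satisfy

$$\Big|\#\{r:y(r,c_{rl})>t\}-\#\{r:y(r,1-c_{rl})>t\}\Big|\le\beta p\quad\text{for all }y\in\mathcal U,\ t\in\mathbb R. \tag{20}$$

If the property fails, choose a violating pair $(y_l,t_l)$ for each bad column, and take $(y_l,t_l)=(0,1)$ for the others. After a slight increase of the $t_l$, the $p\times2p$ matrix with rows $y_l-t_l\mathbf 1$ has no zero entries. Its rank is at most $q+1$. With a suitable sign for each column, the differences in (20) sum to more than $\beta^2p^2$.

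Warren's theorem [14] states that $m$ real polynomials of degree at most two in $v\le m$ variables have at most $(8em/v)^v$ strict sign patterns. Take $m=2p^2$ and $v=3p(q+1)$. For large $q$, the matrices above have at most $p^{3p(q+1)}$ sign patterns.

Fix a pattern and the column signs, and choose $c$ uniformly. The signed sum consists of $p^2$ independent centered terms in $[-1,1]$. By Hoeffding's inequality and a union bound, the property fails with probability at most

$$2^p\,p^{3p(q+1)}\exp(-\beta^4p^2/2),$$

which is less than one for large $q$.

**Step 2: the cover system.** Identify the roles with a vector space $G$ over $\mathbb F_2$ of size $g+1$. Let $X=[p]\times G$, and let $\Omega$ consist of all tuples $\omega=(l_a)_{a\ne0}$ in $[p]^g$. The role of $(r,u)$ is $u+\sum_ac_{rl_a}a$. The block $A(\omega,a)$ is the label $(a,(l_{a'})_{a'\ne a})$.

The elements of this block are the pairs

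$$\Big(r,\ \sum_{a'\ne a}c_{rl_{a'}}a'+ea\Big),\qquad (r,e)\in[p]\times\{0,1\},$$

and the core is given by $e=c_{rl_a}$. Given the block, $l_a$ is uniform.

Assign to each block $A$ a subspace $\mathcal U_A\subseteq\mathbb R^X$ that is supported on $A$ and has dimension at most $q$. Let $\Pi_\omega$ be the orthogonal projection onto $\sum_a\mathcal U_{A(\omega,a)}$. We show that

$$\mathbb E_\omega\|\Pi_\omega\mathbf 1\|^2\le10|X|/g. \tag{21}$$

With probability at least $1-g\beta$, (20) holds for all $g$ blocks of $\omega$. Fix such an $\omega$. Let $P_a$ be the set of elements of role $a$, so that $|P_a|=p$ and $P_0$ is the core. Take a unit vector $y=\sum_{a\ne0}y_a$ with $y_a\in\mathcal U_{A(\omega,a)}$. Put $\tau=(\beta p)^{-1/2}$, and let $\bar y_a$ be $y_a$ clipped to $[-\tau,\tau]$.

On $P_a$ we have $y_a=y$, so $|y_a|>\tau$ at no more than $\beta p$ of its elements. Applying (20) to $\pm y_a$ bounds the corresponding number in $P_0$ by $3\beta p$. Thus $\sum_a\bar y_a=y$ on $P_0$ outside a set of at most $3g\beta p$ elements, and

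$$\sum_a\sum_{P_0}\bar y_a\le\sqrt p+3g^2\tau\beta p.$$

Integrating (20) over $t\in[-\tau,\tau]$ gives

$$\sum_{P_a}\bar y_a\le\sum_{P_0}\bar y_a+2\tau\beta p.$$

Finally, $|y-\bar y_a|\le y^2/\tau$ on $P_a$, and $\sum_{P_0}y\le\sqrt p$. Combining these bounds,

$$\langle y,\mathbf 1\rangle\le2\sqrt p+(1+2g+3g^2)\sqrt{\beta p}\le3\sqrt p.$$

Hence $\mathbb E_\omega\|\Pi_\omega\mathbf 1\|^2\le9p+g\beta|X|$, which implies (21).

**Step 3: combining the levels.** For $j=1,\dots,K$ in turn, use this cover system with

$$q_j=Db_jS\prod_{r<j}|X_r|.$$

All sizes are polynomial in $D$. Consider perturbations of the source samples that are constant over the $H$ nodes of each source. They form the space $\mathbb R^S\otimes\mathbb R^{X_1}\otimes\dots\otimes\mathbb R^{X_K}$.

We construct $f_K,\dots,f_1$ in this order, with $f_j$ depending only on $\omega_{\ge j}$. We require that every perturbation of the form $\theta'\otimes f_j\otimes\dots\otimes f_K$ leave the rounds $K,\dots,j$ unchanged.

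Suppose that $f_{j+1},\dots,f_K$ have been chosen. Apply the perturbation $e\otimes y\otimes f_{j+1}\otimes\dots\otimes f_K$, where $y\in\mathbb R^{X_j}$ and $e$ is a standard basis vector of the preceding factors. The earlier rounds do not change. By Lemma 1, each scalar written for the block $A$ in round $j$ changes by a linear functional of $y$ that is supported on $A$.

Over all $e$ and all these scalars, the functionals span a space $\mathcal U_A$ of dimension at most $q_j$. It depends only on $A$ and $\omega_{>j}$. The vector $f_j=\mathbf 1-\Pi_{\omega_j}\mathbf 1$ is orthogonal to the $g$ relevant spaces, as required.

Let $f_\omega=f_1\otimes\dots\otimes f_K$ and $\eta_j=\|\Pi_{\omega_j}\mathbf 1\|^2/|X_j|$. Since $\|f_j\|^2=\langle f_j,\mathbf 1\rangle=(1-\eta_j)|X_j|$, we have

$$\|\mathbf 1-f_\omega\|^2=n\Big(1-\prod_j(1-\eta_j)\Big)\le n\sum_j\eta_j.$$

Applying (21) conditionally on $\omega_{>j}$ gives (11). □

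## 7 Tracking

In the experiment of [1], the better expert changes at a time $T_0$. Theorem 2 also limits recovery from a change of this kind. Suppose that $w^o$ is redrawn uniformly from $\{\pm1\}$ after time $T_0$. The history up to $T_0$ can be included in $\xi$, so (8) and (9) hold with time counted from $T_0$. This is true even if $T_0$ is announced to all nodes.

For continual drift, the delay becomes a factor in the excess risk itself.

**Corollary 1 (Random-walk drift).** *Fix $\delta\in(0,1)$, and consider either case (I) or case (II). Replace $w^o$ in (1) and (2) by a Gaussian random walk $w_i^o$. There are a network, a noise level, an increment variance and a set of nodes with the following property. At every sufficiently large time, the average excess risk of any admissible strategy over these nodes is at least $3-\delta$ times the average attainable by flooding.*

*Proof.* Use the construction for Theorem 2(a), with $\epsilon=1/2$ and increment variance $1/D$, and take one node from each sink. Under flooding, such a node averages the source samples from $D$ consecutive times among the last $T$. Its excess risk is at most $T/D+\epsilon\le K+4$.

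For a time $i\ge S$, include the history up to $i-S$ in $\xi$, and subtract $w^o_{i-S}$ from the later samples. By (12), the path of increments satisfies $\mathbb E\|\theta\|^2\le(3K+1)^2/\epsilon$. We may therefore choose $C$ so that $\|\theta\|\le C$ with probability close to one, and then choose $g$ and $\Delta$ to make (13) small.

On average over the sinks, the increments are then arbitrarily close, in total variation, to being independent of the history and the node's state. Under exact independence, the truncated squared error $\min\{(w_{k,i}-w_i^o)^2,R\}$ has mean at least $\mathbb E\min\{Y^2,R\}$, where $Y\sim\mathcal N(0,3K+1)$.

Taking $R$ large first, and the total variation distance small afterwards, gives a lower bound arbitrarily close to $3K+1$. Since $3K+1>(3-\delta)(K+4)$, the claim follows. □
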